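# A short convergence proof for Maréchal's DC algorithm for MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Maréchal's convergence theorem for a DC (Difference of Convex functions) algorithm for MPCCs. Suppose that the constraints other than complementarity define a compact convex set, that the objective is a difference of two $C^1$ convex functions, one of them strongly convex, and that the penalized problem has finitely many critical points. Then the algorithm stops after finitely many restarts, and its output is strongly stationary if it is feasible and satisfies MPCC-LICQ. Any positive penalty parameter is allowed. Two formulas of the printed algorithm must be read in the form in which the original proof uses them, and we show that the theorem is false without either correction.

**Keywords:** Complementarity constraints; DC algorithm; Strong stationarity

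**Mathematics Subject Classification:** 90C33, 90C26, 65K10

## 1 Introduction

A Mathematical Program with Complementarity Constraints (MPCC) is an optimization problem in which two nonnegative vectors must be orthogonal. Such programs arise in equilibrium models, and in bilevel programming when the lower level is replaced by its KKT system [7]. Under the constraint qualification MPCC-LICQ, their local minimizers are strongly stationary [11, 14], so one wants algorithms that reach such points.

One approach is to penalize complementarity with a concave function and to apply the DC algorithm (DCA) of Pham Dinh and Le Thi [13]. Jara-Moroni, Pang and Wächter [4] did this for linear programs with complementarity constraints, and added a step that escapes from spurious limits. DC objectives are treated in [6], another penalty in [2], and a randomized choice of branches in [3]. Variants of DCA that reach directionally stationary points of nonsmooth DC programs are given in [5, 12].

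Maréchal [8] combined a smoothed Fischer–Burmeister penalty with restarts inspired by [4]. His main result [8, Theorem 6.6] concerns a compact convex constraint set, a smooth DC objective with a strongly convex component, and a penalized problem with finitely many critical points. It states that the algorithm terminates, and that the output is strongly stationary if it is feasible and satisfies MPCC-LICQ. The proof passes through an exact penalty theorem, optimality conditions for polyhedral DC programs, the construction of an auxiliary polyhedral penalty, a linearized MPCC, and the stationarity theorem for local minimizers of MPCCs. We know of no other proof.

This article proves the theorem without those tools. It rests on two observations.

- The vectors used for restarting are supergradients of the Fischer–Burmeister penalty itself. A restart is therefore an ordinary DCA step with smoothing parameter zero, and one descent inequality governs the whole algorithm.
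- The stopping test says that the output minimizes certain linear functions over a convex set. Comparing the KKT multipliers of two of these problems gives strong stationarity.

Apart from elementary convex analysis, we use only the KKT theorem. The error bound, the lower bound on the penalty parameter and the rate condition on the smoothing parameters required in [8] all disappear.

The individual techniques are classical. The descent inequality is that of DCA [13], and the argument for convergence of the whole sequence is Ostrowski's [10]. Comparing branches through uniqueness of multipliers goes back to [7, 11, 14]; see also [1]. Branch subproblems are interpreted as DCA steps for the piecewise linear penalty in [3, 4]. Our contribution is to show that these techniques suffice for Maréchal's theorem.

Read literally, the algorithm printed in [8] differs in two formulas from the algorithm analysed in its proof. We prove the theorem for the latter (see Remark 5.2), since for the former it is false.

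Section 2 fixes the definitions. Section 3 studies one DCA step, and Section 4 gives a condition for strong stationarity. Section 5 proves the theorem. Section 6, which the proof does not use, shows that both corrections are needed.

## 2 Definitions and preliminary results

We write $w=(x,y,z)\in\mathbb R^s\times\mathbb R^m\times\mathbb R^m=\mathbb R^n$, with $m\ge1$, and consider the MPCC

$$\min f(w)\quad\text{subject to}\quad w\in\Omega,\quad \langle y,z\rangle=0, \tag{2.1}$$

where

$$\Omega:=\{w\mid g(w)\le0,\ h(w)=0,\ y\ge0,\ z\ge0\}.$$

The components of $g$ are $C^1$ and convex, and $h$ is affine, so $\Omega$ is closed and convex. Its normal cone at $u$ is denoted by $N_\Omega(u)$. We fix a penalty parameter $\mu>0$ and assume throughout:

$(\mathcal H)$ The set $\Omega$ is nonempty and bounded. Moreover $f=f_1-f_2$, where $f_1$ and $f_2$ are $C^1$ and convex on $\Omega$, and one of them is $\gamma$-strongly convex on $\Omega$ for some $\gamma>0$.

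Let $\bar w$ be feasible for (2.1). An index $i$ is *biactive* if $\bar y_i=\bar z_i=0$.

**Definition 2.1.** An *MPCC multiplier* at $\bar w$ is a vector $(\lambda^g,\lambda^h,\nu_1,\nu_2)$ such that

$$\nabla f(\bar w)+\nabla g(\bar w)^T\lambda^g+\nabla h(\bar w)^T\lambda^h-(0,\nu_1,\nu_2)=0, \tag{2.2}$$

where $\lambda^g\ge0$, and where $\lambda^g_j=0$ if $g_j(\bar w)<0$, $\nu_{1,i}=0$ if $\bar y_i>0$, and $\nu_{2,i}=0$ if $\bar z_i>0$. The point $\bar w$ is *strongly stationary* if it has an MPCC multiplier with $\nu_{1,i}\ge0$ and $\nu_{2,i}\ge0$ for every biactive $i$.

**Definition 2.2.** *MPCC-LICQ* holds at $\bar w$ if the gradients of the constraints of $\Omega$ that are active at $\bar w$, including the equations and the bounds on $y$ and $z$, are linearly independent.

This is the usual definition, and it is implied by [8, Definition 2.3]. Under MPCC-LICQ, equation (2.2) shows that there is at most one MPCC multiplier. Since MPCC-LICQ is the ordinary LICQ for $\Omega$, the KKT theorem takes the following form.

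**Theorem 2.3** ([9, Theorem 12.1]). *Suppose that MPCC-LICQ holds at $\bar w$ and that $\bar w$ minimizes $\langle v,\cdot\rangle$ over $\Omega$. Then*

$$v+\nabla g(\bar w)^T\lambda^g+\nabla h(\bar w)^T\lambda^h-(0,a,b)=0$$

*for some $\lambda^h$ and some $\lambda^g,a,b\ge0$ whose components vanish on the inactive constraints.*

## 3 The penalized program and one step of DCA

For $\rho\ge0$, let

$$\Psi_\rho(w):=\sum_{i=1}^m\big(y_i+z_i-\|(y_i,z_i,\rho)\|\big),\qquad F_\rho:=f+\mu\Psi_\rho,$$

with the Euclidean norm. The penalty in [8] is $\Phi_\rho=\Psi_\rho+m\rho$. Thus $\Phi_0=\Psi_0$, and dropping the constant $m\rho$ does not change the iterates.

By the properties of the norm, $\Psi_\rho$ is concave on $\mathbb R^n$, it is Lipschitz with a constant independent of $\rho$, and

$$\Psi_\rho\le\Psi_0,\qquad |\Psi_\rho-\Psi_{\rho'}|\le m|\rho-\rho'|. \tag{3.1}$$

We write $\partial^+\Psi_\rho(u):=-\partial(-\Psi_\rho)(u)$ for the nonempty set of *supergradients* at $u$. These are the vectors $\xi$ such that

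$$\Psi_\rho(w)\le\Psi_\rho(u)+\langle\xi,w-u\rangle\quad\text{for all }w\in\mathbb R^n. \tag{3.2}$$

They are bounded independently of $u$ and $\rho$. When $\rho>0$, the only one is the gradient.

**Definition 3.1.** A point $u\in\Omega$ is *$\xi$-stationary* if

$$\langle\nabla f(u)+\mu\xi,\,w-u\rangle\ge0\quad\text{for all }w\in\Omega,$$

that is, if $-\mu\xi\in\nabla f(u)+N_\Omega(u)$. It is *critical* if it is $\xi$-stationary for some $\xi\in\partial^+\Psi_0(u)$.

The set of critical points is the set that [8] assumes to be finite:

$$C=\{u\in\Omega\mid\partial(-\mu\Phi_0)(u)\cap(\nabla f(u)+N_\Omega(u))\ne\emptyset\}.$$

A DCA step from $u$ with the vector $\xi$ solves the convex program

$$P(u,\xi):\qquad\min_{w\in\Omega}\ f_1(w)-\langle\nabla f_2(u)-\mu\xi,\,w\rangle,$$

which has a solution because $\Omega$ is compact.

**Lemma 3.2.** *Let $\rho\ge0$, $u\in\Omega$ and $\xi\in\partial^+\Psi_\rho(u)$. Every solution $u^+$ of $P(u,\xi)$ satisfies*

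$$\langle\nabla f_1(u^+)-\nabla f_2(u)+\mu\xi,\,w-u^+\rangle\ge0\quad\text{for all }w\in\Omega, \tag{3.3}$$

$$F_\rho(u^+)\le F_\rho(u)-\tfrac\gamma2\|u^+-u\|^2. \tag{3.4}$$

*Proof.* Inequality (3.3) is the optimality condition of $P(u,\xi)$. Put $d=u^+-u$. Convexity and (3.2) give

$$\begin{aligned}
f_1(u^+)-f_1(u)&\le\langle\nabla f_1(u^+),d\rangle,\\
f_2(u)-f_2(u^+)&\le-\langle\nabla f_2(u),d\rangle,\\
\mu\Psi_\rho(u^+)-\mu\Psi_\rho(u)&\le\langle\mu\xi,d\rangle.
\end{aligned}$$

By strong convexity, one of the first two inequalities holds with $\frac\gamma2\|d\|^2$ to spare. The sum of the right-hand sides is nonpositive by (3.3) with $w=u$. Adding the inequalities gives (3.4). $\square$

## 4 A sufficient condition for strong stationarity

Let $\varphi(a,b):=a+b-\sqrt{a^2+b^2}$. For $u=(\bar x,\bar y,\bar z)\in\Omega$, the stopping test of [8] is expressed through the function

$$\tilde\Phi_u(w):=\sum_{i:\ \bar y_i+\bar z_i>0}\varphi(y_i,z_i)+\sum_{i:\ \bar y_i=\bar z_i=0}\min\{y_i,z_i\}.$$

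Let $E(u)$ be the finite set of vectors $\xi=(0,\xi_y,\xi_z)$ such that, for each $i$,

$$(\xi_{y,i},\xi_{z,i})=\nabla\varphi(\bar y_i,\bar z_i)\quad\text{if }\bar y_i+\bar z_i>0,$$

$$(\xi_{y,i},\xi_{z,i})\in\{(1,0),(0,1)\}\quad\text{otherwise.}$$

Since $\tilde\Phi_u$ is separable, $\partial(-\tilde\Phi_u)(u)$ is a product of points and segments, and its set of extreme points is $-E(u)$. Hence

$$\partial(-\tilde\Phi_u)(u)=-\operatorname{conv}E(u). \tag{4.1}$$

The inequalities $\varphi(a,b)\le a$ and $\varphi(a,b)\le b$ hold on $\mathbb R^2$. They say that $(1,0)$ and $(0,1)$ are supergradients of $\varphi$ at the origin. Therefore

$$E(u)\subset\partial^+\Psi_0(u). \tag{4.2}$$

**Proposition 4.1.** *Let $\bar w$ be feasible for (2.1) and satisfy MPCC-LICQ. Let $\xi'$ and $\xi''$ be the elements of $E(\bar w)$ that equal $(0,1)$ and $(1,0)$, respectively, at every biactive index. If $\bar w$ is $\xi'$-stationary and $\xi''$-stationary, then it is strongly stationary.*

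*Proof.* Let $\xi\in\{\xi',\xi''\}$. Apply Theorem 2.3 with $v=\nabla f(\bar w)+\mu\xi$, and put

$$\nu_1:=a-\mu\xi_y,\qquad \nu_2:=b-\mu\xi_z.$$

Then (2.2) holds. If $\bar y_i>0$, then $a_i=0$ and $\bar z_i=0$. Since $\nabla\varphi(\bar y_i,0)=(0,1)$, we get $\nu_{1,i}=0$. Symmetrically, $\nu_{2,i}=0$ if $\bar z_i>0$. So $(\lambda^g,\lambda^h,\nu_1,\nu_2)$ is an MPCC multiplier, and by uniqueness it is the same for both choices of $\xi$.

At a biactive index $i$, the choice $\xi'$ gives $\nu_{1,i}=a_i\ge0$, and the choice $\xi''$ gives $\nu_{2,i}=b_i\ge0$. $\square$

## 5 The DC algorithm and its convergence

### 5.1 The regularized iteration

Given $w^0\in\Omega$ and parameters $\rho_k\ge0$, the iteration is

$$\xi^k\in\partial^+\Psi_{\rho_k}(w^k),\qquad w^{k+1}\text{ solves }P(w^k,\xi^k). \tag{5.1}$$

**Proposition 5.1.** *Suppose that $C$ is finite, that $\rho_k\to0$, and that $V:=\sum_k|\rho_{k+1}-\rho_k|<\infty$. Then $(w^k)$ converges to a point $\bar w\in C$, and*

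$$F_0(\bar w)\le F_0(w^0)+\mu mV.$$

*Proof.* By (3.4) and (3.1),

$$F_{\rho_{k+1}}(w^{k+1})+\tfrac\gamma2\|w^{k+1}-w^k\|^2\le F_{\rho_k}(w^k)+\mu m|\rho_{k+1}-\rho_k|.$$

Summing and using $F_{\rho_0}\le F_0$, we obtain

$$F_{\rho_k}(w^k)+\frac\gamma2\sum_{j<k}\|w^{j+1}-w^j\|^2\le F_0(w^0)+\mu mV. \tag{5.2}$$

The first term is bounded below because $\Omega$ is compact and $\rho_k\to0$. Hence $w^{k+1}-w^k\to0$.

Let $u$ be a cluster point of $(w^k)$. Along a subsequence, $(w^k,w^{k+1},\xi^k)\to(u,u,\xi)$ for some $\xi$. Passing to the limit in (3.2) gives $\xi\in\partial^+\Psi_0(u)$, and passing to the limit in (3.3) shows that $u$ is $\xi$-stationary. So $u\in C$, and by compactness $\operatorname{dist}(w^k,C)\to0$.

Let $c^k$ be a point of $C$ nearest to $w^k$. Then $c^{k+1}-c^k\to0$. As $C$ is finite, $c^k$ is eventually equal to some $\bar w\in C$, and so $w^k\to\bar w$. The stated inequality follows by letting $k\to\infty$ in (5.2). $\square$

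### 5.2 The algorithm with restarts

**Algorithm DCAC-MPCC** [8]

**Step 0.** Take $w^0\in\Omega$, $\varepsilon^0>0$ and $p=0$.

**Step 1.** Run (5.1) from $w^0$, with $\rho_k\to0$ and $\mu m\sum_k|\rho_{k+1}-\rho_k|<\varepsilon^p$. Call the limit $\bar w^p$.

**Step 2.** If $\bar w^p$ is $\xi$-stationary for every $\xi\in E(\bar w^p)$, stop.

**Step 3.** Otherwise, take $\xi\in E(\bar w^p)$ for which the test fails, and let $\tilde w^p$ solve $P(\bar w^p,\xi)$. Any other $\tilde w^p\in\Omega$ with $F_0(\tilde w^p)<F_0(\bar w^p)$ may be used instead. Set
$$\varepsilon^{p+1}:=F_0(\bar w^p)-F_0(\tilde w^p),\qquad w^0:=\tilde w^p,$$
increase $p$ by one, and return to Step 1.

**Remark 5.2.** In [8], Step 2 checks whether $\bar w^p$ is the projection of $\bar w^p-\nabla f(\bar w^p)-\mu\xi$ onto $\Omega$. This is equivalent to our test. Step 1 there also requires $\rho_k^2=o(\min_i\{(y_i^k)^2+(z_i^k)^2\})$, which may be imposed or omitted here. The two corrections are the following.

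(a) The printed Step 3 takes the above projection as $\tilde w^p$. The proof in [8] treats $\tilde w^p$ as a solution of $P(\bar w^p,\xi)$, as we do (see its inequality (6.10)). The two rules coincide when $f_1=\frac12\|\cdot\|^2$.

(b) The printed Step 1 requires $M\sum_k|\rho_{k+1}-\rho_k|<\varepsilon^p$, where $M$ is a Lipschitz constant of $(\rho,w)\mapsto\Phi_\rho(w)$. The proof in [8] uses $M$ as a Lipschitz constant of $\mu\Phi_\rho(w)$ (see its inequality (6.7)). Every such constant is at least $\mu m$, so our Step 1 covers this choice.

Our formulation also contains every run of the printed algorithm in which $M\ge\mu m$ and the numbers $\varepsilon^p$ are positive, as the printed Step 3 asserts they are.

**Theorem 5.3.** *Assume $(\mathcal H)$, let $\mu>0$, and suppose that $C$ is finite. Then DCAC-MPCC, as stated above, is well defined. It stops after at most $|C|$ executions of Step 1, at a point $\bar w=(\bar x,\bar y,\bar z)\in\Omega$ such that*

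$$\partial(-\mu\tilde\Phi_{\bar w})(\bar w)\subset\nabla f(\bar w)+N_\Omega(\bar w). \tag{5.3}$$

*If in addition $\langle\bar y,\bar z\rangle=0$ and MPCC-LICQ holds at $\bar w$, then $\bar w$ is strongly stationary for (2.1).*

*Proof.* Whenever $\varepsilon^p>0$, Step 1 can be carried out, and it yields $\bar w^p\in C$ by Proposition 5.1.

Suppose that the test fails at $\bar w^p$ for $\xi$, and let $\tilde w^p$ solve $P(\bar w^p,\xi)$. By (4.2), Lemma 3.2 applies with $\rho=0$. We have $\tilde w^p\ne\bar w^p$, since otherwise (3.3) would say that $\bar w^p$ is $\xi$-stationary. So (3.4) gives $\varepsilon^{p+1}>0$. The alternative choice in Step 3 gives $\varepsilon^{p+1}>0$ by definition. Thus the algorithm is well defined.

By Proposition 5.1 and the condition in Step 1,

$$F_0(\bar w^{p+1})<F_0(\tilde w^p)+\varepsilon^{p+1}=F_0(\bar w^p).$$

The points $\bar w^p$ are therefore distinct elements of $C$, and there are at most $|C|$ of them.

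At the last one, $\bar w$, the convex set $\nabla f(\bar w)+N_\Omega(\bar w)$ contains $-\mu E(\bar w)$. By (4.1), this gives (5.3). The final assertion is Proposition 4.1. $\square$

**Remark 5.4.** Step 2 examines $2^r$ vectors, where $r$ is the number of zero pairs of $\bar w^p$. If it examines only the two vectors $\xi'$ and $\xi''$, defined as in Proposition 4.1, the same proof gives every conclusion of Theorem 5.3 except possibly (5.3).

## 6 Examples: both corrections are needed

Take $m=1$, no variable $x$, and $\Omega=[0,1]^2$. For $\beta\in\{0,2\}$ and $\mu\ge6$, put $K=2\mu$, $\ell(w)=y+Kz$, and

$$f(w)=\beta y^2-y+\tfrac12z^2,\qquad f_2=\tfrac12\ell^2,\qquad f_1=f+f_2.$$

**The hypotheses of [8, Theorem 6.6] hold.** The function $f_1$ is strongly convex. In the notation of [8], we have $\alpha=1$ and may take $L=\sqrt{10}$ and $c=2-\sqrt2$, so $\mu>L/(c\alpha)$.

Away from the origin, $F_0$ is differentiable and $\partial F_0/\partial z\ge z$, so critical points have $z=0$. For $z=0<y$ we have $\partial F_0/\partial y=2\beta y-1$. Hence $C$ has at most two points.

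**The iteration.** Up to a constant, the objective of $P(u,\xi)$ is the strongly convex function $f(w)+\frac12(\ell(w)-\ell(u))^2+\mu\langle\xi,w\rangle$. If $\ell(u)\le1$, $\mu\xi_y\ge2$ and $0\le\xi_z<2\ell(u)$, its minimizer over $\Omega$ is

$$(0,t^+),\qquad t^+=\frac{K\ell(u)-\mu\xi_z}{1+K^2}\in(0,1/K). \tag{6.1}$$

Indeed, at this point the $z$-derivative vanishes, and the $y$-derivative is $\mu\xi_y-1-\ell(u)+Kt^+\ge0$.

Start from $(0,t)$ with $0<t\le1/K$, and take $\rho=\delta t^2$ with $0<\delta\le1$. Then $\xi_y=1$ and $0\le\xi_z\le\rho^2/(2t^2)\le t^2/2$. So (6.1) applies and gives $0<t^+\le tK^2/(1+K^2)$.

With $\rho_k=\delta t_k^2$, the iterates $(0,t_k)$ therefore converge to the origin. The parameters $\rho_k$ decrease to zero, satisfy the rate condition $\rho_k^2=o(t_k^2)$, and have total variation at most $\delta$. For small $\delta$, this is an admissible first execution of Step 1 in [8].

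At the origin, the test fails only for $\xi=(0,1)$. The printed Step 3 projects $(1,-\mu)$ onto $\Omega$, which gives $\tilde w^0=(1,0)$ and $\varepsilon^1=1-\beta$.

**Example 6.1.** Let $\beta=2$. Then $\varepsilon^1=-1$, and the next Step 1 cannot be carried out, whatever the value of $M$. Without correction (a), the algorithm is not well defined.

**Example 6.2.** Let $\beta=0$. The point $(1,0)$ also solves $P(0,\xi)$, so both versions of Step 3 agree, and $\varepsilon^1=1$. Fix a Lipschitz constant $M\ge1$ of $(\rho,w)\mapsto\Phi_\rho(w)$. Put

$$\rho_0=\frac1{2M},\qquad\kappa=1-(1+\rho_0^2)^{-1/2},$$

and choose $\mu\ge\max\{6,2/\kappa\}$.

Since $\nabla\Psi_{\rho_0}(1,0)=(\kappa,1)$, formula (6.1) sends $(1,0)$ to a point $(0,t_1)$ with $0<t_1<1/K$. Continue with $\rho_k=\rho_0t_k^2$ for $k\ge1$. The total variation is $\rho_0<\varepsilon^1/M$, as the printed Step 1 requires, and the iterates converge to the origin again. Without correction (b), the algorithm can cycle forever.

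## 7 Conclusion

Maréchal's theorem, for the algorithm that its proof analyses, follows from one descent inequality and the uniqueness of MPCC multipliers. As in [8], the critical set is assumed to be finite, Step 1 is run to its limit, and feasibility of the output is a hypothesis of the last assertion. Conditions that guarantee this feasibility are not studied here.
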